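\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\X}{\mathds{X}}
\newcommand{\Y}{\mathds{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Averaging for multiscale CBO]{Averaging for multiscale Consensus-Based Optimization in the full range of the rescaling parameter}
\author{Claude}
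\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiscale consensus-based optimization (CBO) model of Herty, Huang, Kalise and Kouhkouh for bi-level problems is considered. Its convergence to an effective dynamics was obtained, with weak order below $1/2$, when the consensus point of the fast particles is multiplied by a small factor $\kappa$, whereas the algorithm is mostly run with $\kappa=1$. Here the averaging principle is proved for every $\kappa\in(0,1)$. It is also proved for $\kappa=1$ when the lower-level objective is confining, for instance a bounded perturbation of a strongly convex quadratic function. Two particles in each fast swarm are enough, and no relation between drift, noise and truncation is required. For $\kappa>1$ the fast particles are shown to have no invariant probability measure, so the range is sharp. Throughout the range, the weak error has the optimal order one and admits a first-order expansion, although the coefficients are only locally Lipschitz.
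\end{abstract}

\maketitle

\section{Introduction}

We study a particle method for the bi-level optimization problem
\begin{equation}\label{bilevel}
\min_{x\in\R^n}F(x,y)\qquad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'\in\R^m}G(x,y'),
\end{equation}
where the objectives $F,G$ may be non-convex and non-smooth. In consensus-based optimization (CBO) \cite{PTTM,CCTT}, noisy particles drift towards an average of their positions which favours low values of the objective. Herty, Huang, Kalise and Kouhkouh \cite{HHKK} adapted this idea to \eqref{bilevel}. Each of $N$ slow particles, which minimize $F$, carries a swarm of $M$ fast particles, which minimize $G$ on a time scale $\eps\ll1$. The fast particles are attracted by $\kappa$ times their consensus point. The main theorem of that paper \cite[Theorem 3.1]{HHKK} states that, for $\kappa$ small and deterministic initial data, the slow particles converge to an averaged dynamics with weak error $O(\eps^{\theta/2})$, for test functions of class $C_b^{2+\theta}$, $\theta\in(0,1)$.

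The factor $\kappa$ is there to make the fast swarm ergodic. The proof in \cite{HHKK} checks the recurrence condition of R\"ockner and Xie \cite{RX} when $\kappa\sqrt M$ is smaller than a truncation factor in $(0,1]$, which depends on the configuration and is not bounded away from zero. Most of the experiments in \cite{HHKK}, however, use the usual CBO drift $\kappa=1$, and the analysis of larger $\kappa$ is left there as an open question. The value $\kappa=1$ differs in nature from the smaller ones. There is no restoring force, and the drift vanishes at every consensus configuration, however far it is from the minimizers.

Other works on the long-time behavior of CBO with persistent noise either modify the consensus point or pass to the mean-field limit. Huang, Kouhkouh and Sun \cite{HKS} treat the rescaled mean-field dynamics. Bianchi, Dragomir and Priser \cite{BDP} treat finitely many particles with a clipped consensus point. Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} obtain convergence to an invariant measure for a mean-field model with constant noise. For two time scales, Hong, Hu, Liu and Yang \cite{HHLY} prove averaging and large deviations for a mean-field version of the model of \cite{HHKK}. They assume vanishing slow noise, a contractive fast equation, and a lower-level objective that does not depend on $x$.

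General averaging theorems take a recurrence or mixing property of the fast process as a hypothesis. For coefficients of class $C^\theta$ in the slow variable, $\theta\le2$, the weak order obtained in \cite{RSX,RX} is $\theta/2$; see \cite{XZ} for unbounded coefficients and estimates uniform in time. Asymptotic expansions are known for smooth coefficients \cite{KY}. The coefficients of the CBO model have kinks even when $F$ and $G$ are smooth. These results therefore give at most order $1/2$, unless the model is mollified as suggested in \cite{HHKK}.

\medskip
\paragraph{\bf Contributions}
Firstly, we determine the range of $\kappa$. The averaging principle holds for all $\kappa\in(0,1)$, and for $\kappa=1$ under a condition on $G$ at infinity (Theorem \ref{thm:main}). For $\kappa>1$ the effective dynamics does not exist, and for $\kappa=1$ some condition on $G$ is necessary (Proposition \ref{prop:sharp}). The main new ingredient is a Lyapunov function for a finite swarm with $\kappa=1$. It combines the spread of the swarm with a soft minimum over the particles, and near consensus it decreases because of the noise.

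Secondly, in this whole range we improve the error from $\eps^{\theta/2}$ to $\eps$, for the same model and the same test functions. We show that this order is optimal and that the error divided by $\eps$ converges. Random initial data are allowed. The proof uses a bound, uniform in $\eps$, on the logarithmic gradient of the joint density in the slow variables.

\medskip
\paragraph{\bf Organization}
Section \ref{sec:model} recalls the model, and Section \ref{sec:results} states the results. Section \ref{sec:rec} constructs the Lyapunov functions and proves sharpness. Section \ref{sec:concl} lists what remains open. The proof of Theorem \ref{thm:main} is completed in Appendix \ref{app}.

\section{The multiscale CBO model}\label{sec:model}

\subsection{The particle system}
The slow state is $\bx=(x_i)_{i\le N}\in\R^{nN}$ and the fast state is $\by=(y_i^j)_{i\le N,\,j\le M}\in\R^{mMN}$. Given $\alpha,\beta,\kappa>0$, the consensus points are
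\begin{equation*}
v_i=\frac{\sum_{j}y_i^j\,e^{-\beta G(x_i,y_i^j)}}{\sum_{j}e^{-\beta G(x_i,y_i^j)}},\qquad
\mathsf m_i=\frac{\sum_{l}x_l\,e^{-\alpha F(x_l,v_i/\kappa)}}{\sum_{l}e^{-\alpha F(x_l,v_i/\kappa)}}.
\end{equation*}
Let $\psi_R$ be the coordinatewise projection onto $[-R,R]$, and let $D_R^\delta(u)$ be the diagonal matrix with entries $\delta+\min\{|u_k|,R\}$. The model of \cite[\S3.1]{HHKK} is the system for $Z^\eps=(\X^\eps,\Y^\eps)=((X_i),(Y_i^j))$ given by
\begin{equation}\label{ms}
\left\{\;
\begin{aligned}
\mathrm dX_i&=-\lambda_1\psi_{R_1}(X_i-\mathsf m_i)\dd t+\sigma_1D_{R_1}^{\delta_1}(X_i-\mathsf m_i)\dd W_i,\\
\mathrm dY_i^j&=-\frac{\lambda_2}{\eps}\psi_{R_2}(Y_i^j-\kappa v_i)\dd t+\frac{\sigma_2}{\sqrt\eps}D_{R_2}^{\delta_2}(Y_i^j-\kappa v_i)\dd W_i^j .
\end{aligned}
\right.
\end{equation}
The Brownian motions are independent, $\eps\in(0,1]$, and $\lambda_1,\lambda_2,\sigma_1,\sigma_2,\delta_1,\delta_2,R_1,R_2$ are arbitrary positive numbers. The initial state $Z_0=(\X_0,\Y_0)$ does not depend on $\eps$, is independent of the noise, and satisfies $\E e^{\eta|Z_0|}<\infty$ for some $\eta>0$.

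We write the generator of \eqref{ms} as $\cA+\eps^{-1}\cL$, with
\begin{equation*}
\cA=\sum_k\big(A_k\partial_{\bx_k}^2+f_k\partial_{\bx_k}\big),\qquad
\cL=\sum_k\big(a_k\partial_{\by_k}^2+b_k\partial_{\by_k}\big),
\end{equation*}
where $k$ runs over the scalar coordinates. The coefficients are bounded functions of $(\bx,\by)$. Moreover $A_k\ge\frac12\sigma_1^2\delta_1^2$ and
\[
a_-:=\tfrac12\sigma_2^2\delta_2^2\le a_k\le\tfrac12\sigma_2^2(\delta_2+R_2)^2=:a_+ .
\]

\subsection{The effective CBO}
For fixed $\bx$, the \textit{frozen process} is the diffusion on $\R^{mMN}$ generated by $\cL=\cL_\bx$. Suppose it has a unique invariant probability measure $\Upsilon_\bx$, and set $\bar g(\bx)=\int g(\bx,\by)\,\Upsilon_\bx(\mathrm d\by)$. The effective dynamics of \cite{HHKK} is then
\begin{equation}\label{eff}
\mathrm d\hat\X_t=\bar f(\hat\X_t)\dd t+\operatorname{diag}\Big(\sqrt{2\bar A_k(\hat\X_t)}\Big)\dd W_t,\qquad\hat\X_0=\X_0 .
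\end{equation}
Its generator is denoted by $\bar\cA$.

\section{Convergence to the effective dynamics}\label{sec:results}

\subsection{The assumptions}
We call a function $g$ \textit{subexponential} if for every $\eta>0$ there is $C_\eta$ with $|g(z)|\le C_\eta e^{\eta|z|}$. Our standing assumption is the following.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=(A\arabic*)]
\item\label{A1} $F$ and $G$ are locally Lipschitz, and their gradients are subexponential.
\end{enumerate}
It allows any polynomial growth, and holds for all the benchmarks in \cite{HHKK}. The normalized weights in $v_i$ and $\mathsf m_i$ are globally Lipschitz functions of the values of $G$ and $F$. Hence the coefficients of \eqref{ms} are locally Lipschitz with subexponential gradients, and \eqref{ms} has a unique strong solution.

The second assumption is used only for $\kappa=1$. It says that, far away, $G(x,\cdot)$ ranks nearby points in the same order as a smooth distance-like function $h$.
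\begin{enumerate}[label=\textbf{(A\arabic*)},ref=(A\arabic*),start=2]
\item\label{A2} There are $K\ge1$, a Lipschitz map $\xi:\R^n\to\R^m$ and $h\in C^2(\R^n\times\R^m)$ with
\[
|\nabla h|+|\nabla^2h|\le K,\qquad K^{-1}|y-\xi(x)|\le h(x,y)\le K(1+|y-\xi(x)|).
\]
As $|y-\xi(x)|\to\infty$, uniformly in $x$, we have $\liminf|\nabla_yh|>1/K$, $\nabla_y^2h\to0$, and for every $L\ge1$
\[
\Gamma(L):=\liminf\ \inf\Big\{G(x,y')-G(x,y):\ |y'-y|\le L,\ h(x,y')\ge h(x,y)+\tfrac1L\Big\}>0 .
\]
\end{enumerate}
We say that $G$ is \textit{steep} if \ref{A2} holds with $\Gamma\equiv+\infty$.

\begin{rem}\label{rem:ex}
The following objectives satisfy \ref{A2}.
\begin{enumerate}
\item Let $G=G_0(x,y)+G_1(x,y)+G_2(x)$. Assume that $G_0\in C^2$ has a bounded Hessian and is uniformly strongly convex in $y$, and that $G_1$ is bounded or uniformly Lipschitz in $y$. Then $G$ is steep. Indeed, the minimizer $\xi(x)$ of $G_0(x,\cdot)$ is $C^1$ and Lipschitz. The function $g=G_0(x,y)-G_0(x,\xi(x))\ge0$ is $C^2$ with bounded Hessian, so $|\nabla g|\le C\sqrt g$. Both $\sqrt g$ and $|\nabla_yg|$ are comparable to $|y-\xi(x)|$. Thus $h=\sqrt{1+g}$ has the required properties. An increase of $h$ by $1/L$ raises $G_0$ by at least $2h/L\to\infty$, while the change in $G_1$ stays bounded.

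This covers $G=|x-y|^2$ and the Rastrigin objectives, hence the bi-level tests (i)--(iv) and the min-max tests (b), (d) of \cite{HHKK}.
\item Let $G=|y-\xi(x)|^p$ with $\xi$ affine and $p\ge1$. Then \ref{A2} holds with $h=\sqrt{1+|y-\xi(x)|^2}$, and $G$ is steep if $p>1$.
\end{enumerate}
\end{rem}

\subsection{The averaging principle}
Let $\|\varphi\|_{2+\theta}$ be the sum of the supremum norms of $\varphi,\nabla\varphi,\nabla^2\varphi$ and the $\theta$-H\"older seminorm of $\nabla^2\varphi$. The space $C_b^{2+\theta}$ consists of the functions for which it is finite. Under \ref{A2}, formula \eqref{beta0} below defines a number $\beta_0\in[0,\infty)$ depending only on $K,\Gamma,m,M,\lambda_2,\sigma_2,\delta_2,R_2$. It equals $0$ when $G$ is steep.

\begin{thm}\label{thm:main}
Assume \ref{A1} and one of the following:
\begin{enumerate}[label=\textup{(\Roman*)}]
\item\label{I} $0<\kappa<1$;
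\item\label{II} $\kappa=1$, $M\ge2$, \ref{A2} holds and $\beta>\beta_0$.
\end{enumerate}
Then the frozen process has a unique invariant probability measure for every $\bx$, and \eqref{eff} has a unique strong solution. For every $T>0$ and $\theta\in(0,1)$ there is $C_T$ such that
\begin{equation}\label{rate}
\sup_{t\in[0,T]}\big|\E[\varphi(\X_t^\eps)]-\E[\varphi(\hat\X_t)]\big|\le C_T\,\|\varphi\|_{2+\theta}\;\eps,\qquad\forall\,\eps\in(0,1],\ \varphi\in C_b^{2+\theta}(\R^{nN}).
\end{equation}
Moreover, for each $t\in(0,T]$ and each such $\varphi$ there is a number $\mathcal E_t(\varphi)$ with
\begin{equation}\label{expansion}
\E[\varphi(\X_t^\eps)]=\E[\varphi(\hat\X_t)]+\eps\,\mathcal E_t(\varphi)+o(\eps)\qquad\text{as }\eps\to0.
\end{equation}
\end{thm}

The proof is given in Appendix \ref{app} and relies on Proposition \ref{prop:lyap}. The next result, proved in \S\ref{sec:sharp}, shows that neither the range of $\kappa$ nor the order in \eqref{rate} can be improved.

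\begin{prop}\label{prop:sharp}
Assume \ref{A1}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\kappa>1$, the frozen process has no invariant probability measure, whatever $G$ and $\bx$.
\item The same is true for $\kappa=1$ if $M=1$, or if $G(x_1,\cdot)$ has a non-zero period.
\item In the setting of Theorem \ref{thm:main}, let $Z_0=(\bx_0,\by_0)$ be deterministic with $f(\bx_0,\by_0)\neq\bar f(\bx_0)$. Then there are $\varphi\in C_c^\infty$ and $c>0$ such that the left-hand side of \eqref{rate} is at least $c\,\eps$ for all small $\eps$.
\end{enumerate}
\end{prop}

A point $\by_0$ as in (iii) exists as soon as the slow drift $f(\bx_0,\cdot)$ is not constant.

\begin{rem}
The recurrence condition used in \cite{HHKK,RX} is $\sup_\bx\langle\by,b(\bx,\by)\rangle\to-\infty$ as $|\by|\to\infty$. It fails for $\kappa=1$, since $b=0$ at consensus. It can also fail well below $1$. Take $n=m=N=1$, $G=(x-y)^2$ and $\frac1{M-1}<s<\kappa<1$. Let $x=y^1=\varrho$ and $y^2=\dots=y^M=s\varrho$. For large $\varrho$ we have $v=\varrho+o(1)$, and therefore
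\[
\langle\by,b\rangle=\lambda_2R_2\big((M-1)s-1\big)\varrho\to+\infty .
\]
So the range in Theorem \ref{thm:main} cannot be reached by a finer verification of that condition.
\end{rem}

\section{Recurrence of the fast particles}\label{sec:rec}

In case \ref{I} we set $\bxi(\bx)=0$. In case \ref{II}, $\bxi(\bx)\in\R^{mMN}$ is the configuration with $y_i^j=\xi(x_i)$ for all $i,j$.

\begin{prop}\label{prop:lyap}
Assume \ref{I} or \ref{II}. There are $\eta_0>0$ and $K_0\ge1$ with the following property. For each $\eta\in(0,\eta_0]$ there are a $C^2$ function $V_\eta\ge1$ of $(\bx,\by)$ and constants $c,C>0$ such that, everywhere,
\begin{equation}\label{lyap}
c\,e^{\eta|\by-\bxi(\bx)|/K_0}\le V_\eta\le Ce^{\eta K_0|\by-\bxi(\bx)|},\qquad
\cL V_\eta\le C-cV_\eta,\qquad\cA V_\eta\le CV_\eta .
\end{equation}
\end{prop}

The $N$ swarms do not interact under $\cL$, so it is enough to construct $V_\eta$ for one swarm and to sum over $i$. We drop the index $i$ and write $\lambda,R$ for $\lambda_2,R_2$. The $k$-th coordinate $y_k^j$ of particle $j$ has drift $b_k^j=-\lambda\psi_R(y_k^j-\kappa v_k)$ and second-order coefficient $a_k^j\in[a_-,a_+]$. The point $v$ lies in the convex hull of the particles.

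\subsection{The rescaled case $\kappa<1$}
\begin{proof}[Proof of Proposition \ref{prop:lyap} in case \ref{I}]
Let $\eta\le\lambda R/(2a_+)$, $V=\sum_{j,k}\cosh(\eta y_k^j)$ and $\varrho=\max_{j,k}|y_k^j|$, so that $|v_k|\le\varrho$. If $|y_k^j|\ge\kappa\varrho+R$, then $b_k^j=-\lambda R\operatorname{sgn}(y_k^j)$. Since $|\sinh|\ge\cosh-1$, such a coordinate satisfies
\[
\cL\cosh(\eta y_k^j)\le-\tfrac12\eta\lambda R\cosh(\eta y_k^j)+\eta\lambda R .
\]
For any other coordinate we have $|\cL\cosh(\eta y_k^j)|\le C\cosh(\eta y_k^j)$ and $\cosh(\eta y_k^j)\le e^{\eta(\kappa\varrho+R)}\le e^{\eta R}(2V)^\kappa$. Summing gives $\cL V\le-\frac12\eta\lambda RV+CV^\kappa$, which implies the second inequality in \eqref{lyap} because $\kappa<1$. The two-sided bound is clear, and $\cA V=0$.
\end{proof}

\subsection{The critical case $\kappa=1$}
We use two functions. The first one decreases when the swarm is spread out. The second one is a soft minimum of $h$ over the particles, of the same form as the Laplace functional used in \cite{PTTM,CCTT}. It is strictly concave in each value $h(x,y^j)$, so independent noises push it down, provided the best particle is not pulled back by the others.

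\begin{proof}[Proof of Proposition \ref{prop:lyap} in case \ref{II}]
Let $\Delta=\max_{j,l,k}|y_k^j-y_k^l|$.

\smallskip
\textit{Step 1: the spread.} For $L>0$ let $g_L(u)=L\sqrt{L^2+u^2}$. This function is even, $0<g_L''\le1$, and $\frac12(u\wedge L)\le g_L'(u)\le L$ for $u\ge0$. Set
\[
S_L=\sum_{k}\sum_{j<l}g_L(y_k^j-y_k^l).
\]
The second-order part of $\cL S_L$ is at most $C_0:=mM^2a_+$, which does not depend on $L$. The first-order part is the sum of the terms
\[
-\lambda\,g_L'(y_k^j-y_k^l)\,\big[\psi_R(y_k^j-v_k)-\psi_R(y_k^l-v_k)\big].
\]
Each of them is non-positive because $\psi_R$ is non-decreasing. For a triple $(j,l,k)$ realizing $\Delta$, the number $v_k$ lies between $y_k^j$ and $y_k^l$, so the bracket has modulus at least $\Delta\wedge R$. Hence
\begin{equation}\label{spread}
\cL S_L\le C_0-\tfrac\lambda2(\Delta\wedge L)(\Delta\wedge R).
\end{equation}

\textit{Step 2: the soft minimum.} Write $h_j=h(x,y^j)$, and let $\nabla h_j$, $\partial_kh_j$ denote $y$-derivatives of $h$ at $(x,y^j)$. Set
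\[
b_*=\lambda RK\sqrt m,\quad\gamma=\frac{(5b_*+2)K^2}{a_-},\quad
H=-\frac1\gamma\log\sum_je^{-\gamma h_j},\quad p_j=\frac{e^{-\gamma h_j}}{\sum_le^{-\gamma h_l}} .
\]
Then $|b^j\cdot\nabla h_j|\le b_*$, and differentiation gives
\begin{equation}\label{LH}
\cL H=\sum_jp_j\,b^j\cdot\nabla h_j+\sum_{j,k}p_ja_k^j\,\partial_k^2h_j-\gamma\sum_{j,k}p_j(1-p_j)\,a_k^j(\partial_kh_j)^2 .
\end{equation}
In particular $\cL H\le C_1:=b_*+ma_+K$ everywhere.

Fix $L$, and put $L'=\max\{1,\gamma,\sqrt mL\}$ and $\omega_L(\beta)=\lambda K\sqrt m\,LM\,e^{-\beta\Gamma(L')}$. We claim that
\begin{equation}\label{soft}
\cL H\le-e^{-\gamma K\sqrt m\,\Delta}+\omega_L(\beta)+o(1)\qquad\text{on }\{\Delta\le L\},
\end{equation}
where $o(1)$ tends to zero as $|\by-\bxi|\to\infty$, uniformly on this set and in $x$.

In this limit all the particles are far from $\xi(x)$. Label them so that $h_1=\min_jh_j$, that is $p_1=\max_jp_j$. By \ref{A2} the second sum in \eqref{LH} is $o(1)$, and eventually $|\nabla h_j|\ge1/K$ for all $j$. Since $\sum_jp_j(1-p_j)\ge1-p_1$, the last term of \eqref{LH} is at most $-(5b_*+2)(1-p_1)$. The indices $j\ne1$ contribute at most $b_*(1-p_1)$ to the first sum. For $j=1$ there are two cases.
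\begin{itemize}
\item Some $j\ne1$ has $h_j\le h_1+1/\gamma$. Then $1-p_1\ge p_j\ge p_1/e$, so $1-p_1\ge1/4$ and $|b^1\cdot\nabla h_1|\le4b_*(1-p_1)$.
\item Every $j\neq1$ has $h_j>h_1+1/\gamma$. As $|y^j-y^1|\le\sqrt mL$, the weight of $y^j$ in $v$ is at most
\[
e^{-\beta(G(x,y^j)-G(x,y^1))}\le e^{-\beta\Gamma(L')}+o(1).
\]
Hence $|b^1\cdot\nabla h_1|\le\lambda K|y^1-v|\le\omega_L(\beta)+o(1)$.
\end{itemize}
In both cases $\cL H\le-2(1-p_1)+\omega_L(\beta)+o(1)$. Finally $M\ge2$ gives $1-p_1\ge p_2\ge p_1e^{-\gamma K\sqrt m\,\Delta}$, and thus $2(1-p_1)\ge e^{-\gamma K\sqrt m\,\Delta}$. This proves \eqref{soft}.

\smallskip
\textit{Step 3: the combination.} Define, in this order,
\[
\Delta_0=\max\Big\{R,\frac{2(C_0+3)}{\lambda R}\Big\},\quad
\Lambda=(C_0+3)e^{\gamma K\sqrt m\,\Delta_0},\quad
L=\max\Big\{\Delta_0,\frac{2(C_0+\Lambda C_1+3)}{\lambda R}\Big\}.
\]
These numbers do not depend on $\beta$. Let
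\begin{equation}\label{beta0}
\beta_0=\inf\{\beta>0:\ \Lambda\,\omega_L(\beta)\le1\}.
\end{equation}
This is finite since $\Gamma(L')>0$, and it is zero if $\Gamma(L')=\infty$. Take $\beta>\beta_0$ and $U=\Lambda H+S_L$. By \eqref{spread} and \eqref{soft},
\[
\cL U\le
\begin{cases}
\Lambda C_1+C_0-\frac12\lambda RL\le-3&\text{if }\Delta\ge L,\\
1+o(1)+C_0-\frac12\lambda R\Delta_0\le-2+o(1)&\text{if }\Delta_0\le\Delta\le L,\\
-(C_0+3)+1+o(1)+C_0=-2+o(1)&\text{if }\Delta\le\Delta_0 .
\end{cases}
\]
So $\cL U\le-1$ outside a ball around $\bxi$ whose radius does not depend on $x$.

The first and second derivatives of $U$ in $(x,\by)$ are bounded. Moreover $0\le\min_jh_j-H\le\gamma^{-1}\log M$ and $L\Delta\le S_L\le C(1+\Delta)$, so that $c|\by-\bxi|-C\le U\le C(1+|\by-\bxi|)$. For $V=e^{\eta(U-\inf U)}$ we obtain $\cA V\le CV$ and $\cL V\le\eta V(\cL U+\eta a_+|\nabla U|^2)$. For small $\eta$ the last expression is at most $-\eta V/2$ outside the ball, and it is bounded inside. This gives \eqref{lyap}.
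\end{proof}

\subsection{Sharpness}\label{sec:sharp}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The frozen process is uniformly elliptic and has positive transition densities. Hence an invariant probability measure $\Upsilon$, if it exists, is unique and charges every non-empty open set.

(i) In the first swarm, let $\zeta_{jl}=\kappa y_1^l-y_1^j-R$, where the subscript $1$ denotes the first coordinate. Set $\Psi=\sum_{j,l}e^{-\eta\zeta_{jl}}$. The open set $\{\Psi<1\}$ is not empty: take all the $y_1^j$ equal and large. On this set all the $\zeta_{jl}$ are positive, so $\kappa v_1-y_1^j>R$ and $b_1^j=\lambda R$ for every $j$. There $\cL\zeta_{jl}=(\kappa-1)\lambda R>0$, and hence $\cL\Psi<0$ if $\eta$ is small.

The function $\phi=(1-\Psi)_+^3$ is $C^2$ with bounded derivatives, and $\cL\phi\ge-3(1-\Psi)_+^2\,\cL\Psi$. So $\cL\phi\ge0$ everywhere, with strict inequality on $\{\Psi<1\}$. This contradicts $\int\cL\phi\dd\Upsilon=0$.

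(ii) Translate all the particles of the first swarm by the period, or by any non-zero vector if $M=1$. The coefficients of $\cL$ do not change. By uniqueness $\Upsilon$ would be invariant under this translation, which is impossible for a probability measure.

(iii) Choose $\varphi\in C_c^\infty$, linear near $\bx_0$, with $\cA\varphi(\bx_0,\by_0)-\bar\cA\varphi(\bx_0)=1$. For $s\le\eps$ we have $\E|Z_s^\eps-Z_0|^2+\E|\hat\X_s-\bx_0|^2\le Cs/\eps$. The functions $\cA\varphi$ and $\bar\cA\varphi$ are bounded and continuous (Lemma \ref{lem:poisson}). So there is $s_0>0$, independent of $\eps$, such that $\E\cA\varphi(Z_s^\eps)-\E\bar\cA\varphi(\hat\X_s)\ge\frac12$ for $s\le s_0\eps$. By It\^o's formula, the error at time $s_0\eps$ is at least $s_0\eps/2$.
\end{proof}

\section{Summary and conclusion}\label{sec:concl}

The averaging principle for the multiscale CBO model does not require a small rescaling parameter. It holds with the optimal weak order for all $\kappa<1$, and for the implemented value $\kappa=1$ under \ref{II}. In the latter case, the selection of the best particle replaces the restoring force. The expansion \eqref{expansion} also justifies extrapolation: $2\E[\varphi(\X_t^{\eps/2})]-\E[\varphi(\X_t^\eps)]$ approximates $\E[\varphi(\hat\X_t)]$ with error $o(\eps)$.

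Some questions remain. Lower-level objectives of Ackley or Levy type are covered for every $\kappa<1$, but we make no claim about them at $\kappa=1$, and \ref{A2} is only a sufficient condition. The constant $C_T$ depends on all the parameters of the model, including $N,M,\alpha,\beta$. Finally, as in \cite{HHKK}, the theorem concerns the limit $\eps\to0$, and does not assert that the effective dynamics converges to a solution of \eqref{bilevel}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app}

In this appendix we write $x,y,\xi(x)$ for $\bx,\by,\bxi(\bx)$, and $z=(x,y)\in\R^{d}$ with $d=nN+mMN$. The frozen semigroup is $P_t^x$. Constants $c,C>0$ do not depend on $\eps$, $z$, or $t\le T$. We write $g\preceq g'$ if for each $\eta>0$ there is $C_\eta$ with $|g|\le C_\eta e^{\eta|z|}g'$. For functions of $x$ alone, $|z|$ is replaced by $|x|$. We use the following classical results.

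\begin{enumerate}[label=(F\arabic*)]
\item\label{KS} \textit{Parabolic Harnack inequality} \cite{KS}. Let $u(t,y)=P_t^x\phi(y)$ with $\phi\ge0$ bounded and continuous, and let $\varrho>0$. Then $u(t+s,y')\ge c\,u(t,y)$ whenever $0<s\le t\wedge1$ and $|y-y'|\le\varrho\sqrt s$. The constant depends only on $\varrho$, the dimension, $a_\pm$ and $\sup|b|$.

\item\label{HM} \textit{Harris' theorem} \cite{HM}. Let a Markov kernel satisfy $PV\le\gamma V+C$, with $V\ge1$ and $\gamma<1$. Suppose that $P(y,\cdot)\ge c\,\nu$ on $\{V\le\varrho\}$, for a probability measure $\nu$ and some $\varrho>2C/(1-\gamma)$. Then $P$ has a unique invariant probability measure $\Upsilon$, and $|P^k\phi-\Upsilon\phi|\le C'e^{-c'k}V$ for $|\phi|\le V$. The constants $C',c'$ depend only on $\gamma,C,c,\varrho$.

\item\label{loc} \textit{Local estimates.} We use the interior Schauder and $W^{2,p}$ estimates and Moser's Harnack inequality \cite[Theorems 6.2, 9.11, 8.20]{GT}. We also use the local parabolic Schauder estimates, up to the initial time, and the interior parabolic $L^p$ estimates \cite[Chapter IV]{LSU}. Given $\eta\in(0,1]$, set
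\[
r(z)=c_\eta e^{-\eta|z|}\le\tfrac18,
\]
with $c_\eta$ so small that the coefficients are $r(z)^{-1}$-Lipschitz on $B(z,1)$. The estimates are always applied at scales at most comparable to $r(z)$. After rescaling to unit size the coefficients are uniformly Lipschitz, so the constants are uniform. Scaling back costs a fixed power of $1/r(z)$. Since $\eta$ is arbitrary, this loss is absorbed by $\preceq$.

\item\label{FP} \textit{Densities} \cite{BKRS}. For a uniformly elliptic diffusion with bounded, locally Lipschitz coefficients, an invariant probability measure has a positive continuous density in $H^1_{\rm loc}$. The law at time $t>0$ has a density $\rho(t,z)$ which is positive and continuous, with $\nabla_z\rho\in L^2_{\rm loc}((0,\infty)\times\R^d)$.
\end{enumerate}

\subsection{The frozen process}

\begin{lem}\label{lem:erg}
\textup{(a)} For small $\eta>0$, $\E e^{\eta|Z_t^\eps|}$ is bounded uniformly in $\eps\le1$ and $t\le T$.

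\textup{(b)} The frozen process has a unique invariant probability measure $\Upsilon_x$. For $\eta\le\eta_0$ and $V=V_\eta(x,\cdot)$, we have $\Upsilon_xV\le C$ and
\begin{equation}\label{mix}
|P_t^x\phi-\Upsilon_x\phi|\le Ce^{-ct}V\qquad\text{for all }t\ge0\text{ and }|\phi|\le V .
\end{equation}

\textup{(c)} The density $\mu(x,\cdot)$ of $\Upsilon_x$ is comparable to $\mu(z)$ on $B(y,2r(z))$, uniformly in $z$. Moreover $|\log\mu(z)|\le C(1+|z|)$.
\end{lem}

\begin{proof}
(a) Apply It\^o's formula to $e^{(c/\eps-C)t}V_\eta(Z_t^\eps)$, with $c,C$ from \eqref{lyap}. Localization and Fatou's lemma give $\E V_\eta(Z_t^\eps)\le e^{Ct}(\E V_\eta(Z_0)+C/c)$, which is finite for small $\eta$. The slow coefficients are bounded, so all exponential moments of $\X_t^\eps-\X_0$ are uniformly bounded. Since $|z|\le C(1+|x|+|y-\xi(x)|)$, the claim follows from the Cauchy--Schwarz inequality.

(b) By \eqref{lyap}, $P_t^xV\le e^{-ct}V+C/c$. Each sublevel set of $V$ lies in a ball around $\xi(x)$ of radius independent of $x$. On this ball \ref{KS} gives $P_1^x(y,\cdot)\ge c\,P_{1/2}^x(\xi(x),\cdot)$. We apply \ref{HM} to $P_1^x$ and pass to all $t$ by the semigroup property.

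(c) The density is a weak solution of $\sum_k\partial_{y_k}\big(a_k\partial_{y_k}\mu+(\partial_{y_k}a_k-b_k)\mu\big)=0$, so the first claim is Moser's Harnack inequality. Thus $\mu(z)$ is comparable to $r^{-mMN}\Upsilon_x(B(y,r))$, where $r=r(z)$. This gives the upper bound on $\log\mu$.

For the lower bound, take a continuous $\phi$ with $\mathds 1_{B(y,r/2)}\le\phi\le\mathds 1_{B(y,r)}$, and let $u=P_t^x\phi$. The coefficients are bounded, so $u(t,y)\ge\frac12$ for $t\le cr^2$. By \ref{KS}, $u(2t,y)\ge c\,u(t,y)$ for $t\le1$, and hence $u(1,y)\ge cr^C$. Applying \ref{KS} another $k$ times gives $u(1+k,\cdot)\ge c^{k+1}r^C$ on $B(y,k)$. By (b), this ball has $\Upsilon_x$-measure at least $\frac12$ for some $k\le C(1+|z|)$. Invariance yields $\Upsilon_x(B(y,r))\ge\Upsilon_xu(1+k,\cdot)\ge e^{-C(1+|z|)}$.
\end{proof}

Define $\cR_x\phi=\int_0^\infty(P_t^x\phi-\Upsilon_x\phi)\dd t$. Estimate \eqref{mix} holds for all small $\eta$, and $\xi$ has linear growth. Therefore, by \eqref{lyap},
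\begin{equation}\label{tame}
g\preceq1\quad\Longrightarrow\quad\bar g\preceq1\ \text{ and }\ \cR_xg(x,\cdot)\preceq1,
\end{equation}
with constants that depend on $g$ only through its own constants. The next lemma follows the Poisson equation method of \cite{PV}. The identity \eqref{transfer} is the transfer formula of \cite[Lemma 3.2]{RX}.

\begin{lem}\label{lem:poisson}
Let $g$ be locally Lipschitz with $|g|+|\nabla g|\preceq1$, and set
\[
\Phi(x,y)=[\cR_xg(x,\cdot)](y)-[\cR_xg(x,\cdot)](0).
\]
Then $\bar g$ and $\Phi$ are locally Lipschitz, $\nabla_y\Phi$ and $\nabla_y^2\Phi$ are continuous, and
\[
\cL\Phi=\bar g-g,\qquad|\nabla\bar g|+|\Phi|+|\nabla\Phi|+|\nabla_y^2\Phi|\preceq1 .
\]
\end{lem}

\begin{proof}
By \eqref{mix} and \eqref{tame}, $\Phi\preceq1$ and $\Phi(x,\cdot)$ is continuous. Along the frozen process, $\Phi(x,Y_t)+\int_0^t(g-\bar g)(x,Y_s)\dd s$ is a martingale. So on each ball $\Phi(x,\cdot)$ coincides with the classical solution of the Dirichlet problem with its own boundary values. Thus $\cL\Phi=\bar g-g$, and by \ref{loc} the $C^{2+1/2}$ norm of $\Phi(x,\cdot)$ on $B(y,1)$ is $\preceq1$.

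Let $|x'-x|\le1$ and $\Psi=\Phi(x',\cdot)-\Phi(x,\cdot)$. Then $\cL_{x'}\Psi=\bar g(x')-\bar g(x)-\mathsf k$, where
\[
\mathsf k=g(x',\cdot)-g(x,\cdot)+(\cL_{x'}-\cL_x)\Phi(x,\cdot)\preceq|x'-x| .
\]
Dynkin's formula applies to $\Psi$, whose derivatives are subexponential. Together with \eqref{mix} and $\Psi(0)=0$, it gives
\begin{equation}\label{transfer}
\bar g(x')-\bar g(x)=\Upsilon_{x'}\mathsf k
\end{equation}
and $\Psi=\cR_{x'}\mathsf k-\cR_{x'}\mathsf k(0)$. Both quantities are $\preceq|x'-x|$ by \eqref{tame}. The joint continuity of $\nabla_y\Phi$ and $\nabla^2_y\Phi$ follows from that of $\Phi$ and the local $C^{2+1/2}$ bound.
\end{proof}

In particular $\bar f_k$ and $\bar A_k\ge\frac12\sigma_1^2\delta_1^2$ are bounded and locally Lipschitz, with subexponential gradients. So \eqref{eff} is strongly well posed, and \ref{loc} applies to $\bar\cA$ as well.

We shall use the reference probability density
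\[
\pi(z)=c_*e^{-|x|}\mu(x,y),
\]
where $c_*$ is the normalizing constant. By Lemma \ref{lem:erg}, $|\log\pi|\le C(1+|z|)$, and subexponential functions belong to $L^\ell(\pi)$ for all $\ell<\infty$.

\begin{lem}\label{lem:score}
We have $\pi\in H^1_{\rm loc}(\R^d)$, and $\nabla_x\log\pi\in L^\ell(\pi)$ for every $\ell<\infty$.
\end{lem}

\begin{proof}
Fix $1<p<q<\infty$, and write $\|\cdot\|_p$ for the norm of $L^p(\Upsilon_x)$. The operator $P_t^x-\Upsilon_x$ has norm at most $2$ on every $L^s(\Upsilon_x)$. By \eqref{mix} its norm from $L^\infty$ to $L^1$ is at most $Ce^{-ct}$. By the Riesz--Thorin theorem, its norm from $L^q$ to $L^p$ is at most $Ce^{-c(1/p-1/q)t}$. So for a test function $\phi=\phi(y)\in C_c^\infty$, the function $\Phi=\cR_x\phi$ satisfies $\|\Phi\|_p\le C\|\phi\|_q$.

Apply the interior $W^{2,p}$ estimate to $\cL_x\Phi=\Upsilon_x\phi-\phi$ on the balls $B(y,r(z))\subset B(y,2r(z))$. By Lemma \ref{lem:erg}(c), Lebesgue measure may be replaced there by $\Upsilon_x$. We sum over a cover by such balls whose doubles have bounded overlap, and get
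\[
\big\|r^2(|\nabla\Phi|+|\nabla^2\Phi|)\big\|_p\le C\|\phi\|_q,\qquad r=r(x,\cdot).
\]
By \eqref{transfer},
\[
|\Upsilon_{x'}\phi-\Upsilon_x\phi|\le C|x'-x|\;\Upsilon_{x'}\big[r^{-1}(|\nabla\Phi|+|\nabla^2\Phi|)\big].
\]
As $x'\to x$, $\Upsilon_{x'}\to\Upsilon_x$ weakly by Lemma \ref{lem:poisson}. The integrand is continuous, and it is uniformly integrable when $\eta$ is small. H\"older's inequality gives
\begin{equation}\label{sens}
\limsup_{x'\to x}\frac{|\Upsilon_{x'}\phi-\Upsilon_x\phi|}{|x'-x|}\le C\|r^{-3}\|_{p'}\|\phi\|_q\le C_\eta e^{C\eta|x|}\|\phi\|_q
\end{equation}
for all small $\eta$, where the constant in the exponent does not depend on $\eta$.

Now let $\phi\in C_c^\infty(\R^d)$. The function $\bar\phi$ is Lipschitz with compact support, so $\int\partial_{x_k}\bar\phi\dd x=0$. At almost every $x$, the difference $|\partial_{x_k}\bar\phi-\overline{\partial_{x_k}\phi}|$ is bounded by the right-hand side of \eqref{sens} for $\phi(x,\cdot)$. We integrate in $x$ and use H\"older's inequality for the measure $e^{-|x|}\mathrm dx$, with $\eta$ small:
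\[
\Big|\int\mu\,\partial_{x_k}\phi\dd z\Big|\le C\big\|e^{|x|}\phi\big\|_{L^q(\pi)} .
\]
By duality, $\partial_{x_k}\mu=g\mu$ in the sense of distributions, with $g\in L^{q'}(\pi)$. As $q>1$ is arbitrary, the second claim follows. Finally $\mu$ is locally bounded, so $\nabla_x\mu\in L^2_{\rm loc}$, and $\nabla_y\mu\in L^2_{\rm loc}$ by Caccioppoli's inequality.
\end{proof}

\subsection{A gradient estimate uniform in $\eps$}
Let $\rho^\eps(t,\cdot)$ be the density of $Z_t^\eps$ and let $w=\rho^\eps/\pi$. Entropy estimates have been used for averaging in, for example, \cite{HNS}. We replace the entropy by a concave power of $w$, a device that goes back to Moser \cite{Mo} and to the theory of equations with measure data \cite{BG}. It requires no regularity of the initial law.

\begin{lem}\label{lem:fisher}
There is $p_1>1$ such that, for every $q\in[1,2)$,
\[
\sup_{\eps\le1}\int_0^T\!\!\int\Big(w^{p_1}\pi+|\nabla_x\log\rho^\eps|^q\rho^\eps\Big)\dd z\dd t<\infty .
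\]
\end{lem}

\begin{proof}
\textit{Step 1: dissipation.} Set
\[
\Xi_k=\partial_{x_k}A_k+A_k\partial_{x_k}\log\pi-f_k,\qquad J_k=\partial_{y_k}(a_k\pi)-b_k\pi .
\]
Then $\Xi\in L^\ell(\pi)$ for all $\ell<\infty$ by Lemma \ref{lem:score}. Also $J\in L^2_{\rm loc}$, and $\operatorname{div}_yJ=0$ by invariance of $\Upsilon_x$. The Fokker--Planck equation reads
\[
\partial_t\rho^\eps=\sum_k\partial_{x_k}\big(A_k\pi\,\partial_{x_k}w+\Xi_k\pi w\big)+\frac1\eps\sum_k\partial_{y_k}\big(a_k\pi\,\partial_{y_k}w+J_kw\big).
\]
Let $\gamma\in(0,1)$ and $\zeta\in C_c^\infty(\R^d)$ with $0\le\zeta\le1$. By \ref{FP} and Lemma \ref{lem:score}, for $t>0$ the function $w$ is locally bounded above and away from zero, and $\nabla w\in L^2_{\rm loc}$. We may therefore test the equation with $\gamma\zeta w^{\gamma-1}$, using Steklov averages in time. Writing $'$ for $\partial_{x_k}$, the direction $x_k$ contributes
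\[
\gamma(1-\gamma)\!\int\!\zeta A_kw^{\gamma-2}(w')^2\pi-\!\int\!\zeta'A_k\pi\,(w^\gamma)'+(1-\gamma)\!\int\!\zeta(w^\gamma)'\,\Xi_k\pi-\gamma\!\int\!\zeta'w^\gamma\Xi_k\pi .
\]
An integration by parts turns the second term into $\int w^\gamma(A_k\zeta''+f_k\zeta'+\Xi_k\zeta')\pi$. The directions $y_k$ are treated in the same way, with $J_k$ in place of $\Xi_k\pi$, and $\int J\cdot\nabla_y(\zeta w^\gamma)=0$. We obtain
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int\zeta w^\gamma\pi
&=\gamma(1-\gamma)\int\zeta w^\gamma\Big(\sum_kA_k(\partial_{x_k}\log w)^2+\frac1\eps\sum_ka_k(\partial_{y_k}\log w)^2\Big)\pi\\
&\quad+(1-\gamma)\int\Xi\cdot\nabla_x(\zeta w^\gamma)\,\pi+\int w^\gamma\,(\cA\zeta+\eps^{-1}\cL\zeta)\,\pi .
\end{align*}
Since $\int w\pi=1$, H\"older's inequality gives $\int w^\gamma\pi\le1$ and $\int w^\gamma|\Xi|^2\pi\le\|\Xi\|^2_{L^{2/(1-\gamma)}(\pi)}$. By Young's inequality, the term containing $\zeta\,\Xi\cdot\nabla_xw^\gamma$ is bounded by half of the first term plus a constant. We integrate over $[\tau,T]$ and let $\zeta$ increase to $1$, with first and second derivatives tending uniformly to $0$, at fixed $\eps$. Then we let $\tau\to0$. As $\eps\le1$, this yields
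\begin{equation}\label{diss}
\int_0^T\!\!\int w^\gamma|\nabla_z\log w|^2\pi\le C_\gamma .
\end{equation}

\textit{Step 2: higher integrability.} Fix $\gamma<1$ with $p_0:=\gamma(1+2/d)>1$. Let $\mathcal Q$ be a unit lattice cube at distance $\varrho$ from the origin. Apply the inequality
\[
\int_{\mathcal Q}g^{2+4/d}\le C\|g\|^2_{H^1(\mathcal Q)}\|g\|_{L^2(\mathcal Q)}^{4/d}
\]
to $g=w^{\gamma/2}$. With \eqref{diss}, $\int w^\gamma\pi\le1$ and $|\log\pi|\le C(1+|z|)$, it gives the first of the bounds
\[
\int_0^T\!\!\int_{\mathcal Q}w^{p_0}\pi\le Ce^{C\varrho},\qquad\int_0^T\!\!\int_{\mathcal Q}w\,\pi\le Ce^{-c\varrho}.
\]
The second one follows from Lemma \ref{lem:erg}(a). For $s\in(0,1)$ and $p_1=1+s(p_0-1)$, H\"older's inequality bounds the corresponding integral of $w^{p_1}\pi$ by $Ce^{(sC-(1-s)c)\varrho}$. For small $s$ this is summable over the cubes.

\smallskip
\textit{Step 3: conclusion.} Given $q<2$, choose $\gamma<1$ so close to $1$ that $\frac{2-\gamma q}{2-q}\le p_1$. Then
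\[
\iint|\nabla_x\log w|^qw\pi\le\Big(\iint w^\gamma|\nabla_x\log w|^2\pi\Big)^{q/2}\Big(\iint w^{\frac{2-\gamma q}{2-q}}\pi\Big)^{1-q/2}\le C .
\]
Also $\iint|\nabla_x\log\pi|^qw\pi\le C$, by Step 2 and Lemma \ref{lem:score}. Since $\log\rho^\eps=\log w+\log\pi$, the proof is complete.
\end{proof}

\subsection{The effective Kolmogorov equation}
Let $\|\varphi\|_{2+\theta}\le1$, and put $\vartheta=\frac{1-\theta}2<\frac12$. Let $u(\tau,x)$ be the expectation of $\varphi(\hat\X_\tau)$ when $\hat\X_0=x$.

\begin{lem}\label{lem:kolm}
The function $u$ is a classical solution of $\partial_\tau u=\bar\cA u$ on $[0,T]\times\R^{nN}$, and $|\nabla u|+|\nabla^2u|+|\partial_\tau u|\preceq1$. For every $\ell<\infty$, its weak derivatives satisfy
\[
\int_0^T\!\!\int\big[\tau^\vartheta(|\nabla^3u|+|\nabla\partial_\tau u|)\big]^\ell e^{-|x|}\dd x\dd\tau\le C_\ell .
\]
\end{lem}

\begin{proof}
Replace the coefficients outside a large ball by globally Lipschitz ones, and let the ball grow. The corresponding classical solutions are bounded by $1$ and converge to $u$. The local Schauder estimates in \ref{loc} show that $u$ is a classical solution, and that its parabolic $C^{1+\theta/2,2+\theta}$ norm on $[0,T]\times B(x,2)$ is $\preceq1$.

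Let $\mathsf p$ be a spatial difference quotient of $u$ with step less than $1$. Taking the difference quotient of the equation and using Lemma \ref{lem:poisson}, we get
\[
\partial_\tau\mathsf p-\sum_k\bar A_k\partial_k^2\mathsf p\preceq1,
\]
uniformly in the step. Fix $\tau_0\in(0,T]$ and $x$. Let $\varrho=\frac14\min\{r(x),\sqrt{\tau_0}\}$ and $\mathcal Q_\varrho=(\tau_0-\varrho^2,\tau_0)\times B(x,\varrho)$. By the Schauder bound, $\nabla u$ is $\frac{1+\theta}2$-H\"older in time and $\nabla^2u$ is $\theta$-H\"older in space. So on $\mathcal Q_{2\varrho}$, $\mathsf p$ differs from an affine function of the space variable by a quantity $\preceq\varrho^{1+\theta}$.

We subtract this affine function and apply the interior $L^\ell$ estimate. It gives
\[
\Big(\frac1{|\mathcal Q_\varrho|}\int_{\mathcal Q_\varrho}\big(|\nabla^2\mathsf p|+|\partial_\tau\mathsf p|\big)^\ell\Big)^{1/\ell}\preceq\varrho^{\theta-1}\le C\big(r(x)^{-1}+\tau_0^{-\vartheta}\big).
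\]
On $\mathcal Q_\varrho$ the time $\tau$ is comparable to $\tau_0$. We sum over a cover of $(0,T)\times\R^{nN}$ by such cylinders with bounded overlap, taking $\eta$ small in terms of $\ell$. Letting the step tend to $0$ gives the claim.
\end{proof}

\subsection{The error estimate and the expansion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:erg} and \ref{lem:poisson} give the existence and uniqueness statements. Fix $t\in(0,T]$ and $\|\varphi\|_{2+\theta}\le1$. Double integrals are taken over $(s,z)\in(0,t)\times\R^d$, and $\mathbb L^\ell$ denotes the $L^\ell$ space of the measure $\pi\dd z\dd s$ on this set.

\smallskip
\textit{Step 1: a bounded functional.} For $\Theta=(\Theta_0,\Theta_1)$ with values in $\R\times\R^{nN}$, define
\[
I^\eps(\Theta)=\iint(t-s)^{-\vartheta}\big(\rho^\eps\,\Theta_0+\nabla_x\rho^\eps\cdot\Theta_1\big).
\]
Since $\vartheta<\frac12$, there are $q<2$, $q_1<1/\vartheta$ and $q_2<\infty$ with $\frac1q+\frac1{q_1}+\frac1{q_2}=1$. Apply H\"older's inequality for the measure $\rho^\eps\dd z\dd s$, with these exponents, to the factors $1+|\nabla_x\log\rho^\eps|$, $(t-s)^{-\vartheta}$ and $|\Theta|$. Both bounds of Lemma \ref{lem:fisher} then give
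\begin{equation}\label{Ibound}
|I^\eps(\Theta)|\le C\Big(\iint|\Theta|^{q_2}w\pi\Big)^{1/q_2}\le C\|\Theta\|_{\mathbb L^{\ell_0}},\qquad\ell_0=\frac{q_2p_1}{p_1-1}.
\end{equation}

\textit{Step 2: the corrector.} It\^o's formula for $u(t-s,\X_s^\eps)$ gives
\[
\E[\varphi(\X_t^\eps)]-\E[\varphi(\hat\X_t)]=\iint\rho^\eps\,(\cA-\bar\cA)u(t-s,\cdot).
\]
The right-hand side is a finite sum of terms $\mathcal J^\eps=\iint\rho^\eps(g-\bar g)\,\tilde u$. In each of them $\partial_s\tilde u=\partial_{x_k}Q$ in the sense of distributions, where
\[
(g,\tilde u,Q)=(f_k,\ \partial_ku,\ -\partial_\tau u)\qquad\text{or}\qquad(g,\tilde u,Q)=(A_k,\ \partial_k^2u,\ -\partial_k\partial_\tau u),
\]
and $u$ is evaluated at $(t-s,x)$. Fix one such term. Let $\Phi$ be associated with $g$ by Lemma \ref{lem:poisson}, and set $\chi=\Phi\tilde u$ and
\begin{align*}
\Theta_0&=(t-s)^\vartheta\Big[\sum_j(f_j-\partial_{x_j}A_j)\,\partial_{x_j}\chi-Q\,\partial_{x_k}\Phi\Big],\\
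(\Theta_1)_j&=-(t-s)^\vartheta\big[A_j\,\partial_{x_j}\chi+\mathds 1_{j=k}\,Q\,\Phi\big].
\end{align*}
These functions do not depend on $\eps$. By Lemmas \ref{lem:poisson} and \ref{lem:kolm}, $\chi$ is continuous, $\chi\preceq1$, and $\|\Theta\|_{\mathbb L^{\ell}}\le C_\ell$ for all $\ell<\infty$.

Let $\Phi_\nu,\tilde u_\nu,Q_\nu$ be mollifications in $x$ at scale $1/\nu$. Define $\chi_\nu$ and $\Theta^\nu$ from them by the same formulas. The function $\chi_\nu$ is $C^1$ in $s$ and $C^2$ in $z$, with subexponential derivatives. By It\^o's formula and Lemma \ref{lem:erg}(a),
\[
\E\chi_\nu(t,Z_t^\eps)-\E\chi_\nu(0,Z_0)=\iint\rho^\eps\big(\Phi_\nu\,\partial_{x_k}Q_\nu+\cA\chi_\nu\big)+\frac1\eps\iint\rho^\eps\,\tilde u_\nu\,\cL\Phi_\nu .
\]
One integration by parts in $x$ shows that the first integral equals $I^\eps(\Theta^\nu)$. There is no boundary term, since all the products involved are integrable by Step 1.

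Let $\nu\to\infty$ with $\eps$ fixed. The functions $\tilde u_\nu,\Phi_\nu,\nabla\Phi_\nu,\nabla_y^2\Phi_\nu$ converge almost everywhere, with a common subexponential majorant, and $\chi_\nu\to\chi$ everywhere. The functions $(t-s)^\vartheta\nabla\tilde u_\nu$ and $(t-s)^\vartheta Q_\nu$ do not depend on $y$, and they converge in every $\mathbb L^\ell$ by Lemma \ref{lem:kolm}. Hence $\Theta^\nu\to\Theta$ in $\mathbb L^{\ell_0}$. Using \eqref{Ibound} and $\cL\Phi=\bar g-g$, we arrive at
\begin{equation}\label{identity}
\eps^{-1}\mathcal J^\eps=\E\chi(0,Z_0)-\E\chi(t,Z_t^\eps)+I^\eps(\Theta).
\end{equation}
By Lemma \ref{lem:erg}(a) and \eqref{Ibound}, the right-hand side is bounded uniformly in $\eps$ and $t\le T$. This proves \eqref{rate}.

\smallskip
\textit{Step 3: the expansion.} We first show that, for $s\in(0,T]$ and $\phi\in C_c^\infty(\R^d)$,
\begin{equation}\label{joint}
\E\phi(Z_s^\eps)\longrightarrow\E\bar\phi(\hat\X_s)\qquad\text{as }\eps\to0 .
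\end{equation}
Fix $S>0$. On the fast time scale, \eqref{ms} has generator $\eps\cA+\cL$. Its solution depends continuously on $\eps\in[0,1]$ and on the starting point, since the coefficients are bounded and locally Lipschitz. So, for the process started at $z$, the expectation of $\phi(Z^\eps_{\eps S})$ converges to $[P_S^x\phi(x,\cdot)](y)$, locally uniformly in $z$. The Markov property at time $s-\eps S$, Lemma \ref{lem:erg}(a) and \eqref{mix} give
\[
\limsup_{\eps\to0}\big|\E\phi(Z_s^\eps)-\E\bar\phi(\X_{s-\eps S}^\eps)\big|\le C\|\phi\|_\infty e^{-cS}.
\]
The function $\bar\phi$ is bounded and Lipschitz. Moreover $\X_s^\eps-\X^\eps_{s-\eps S}\to0$ in $L^2$, and $\X_s^\eps\to\hat\X_s$ in law by \eqref{rate}. Letting $S\to\infty$ proves \eqref{joint}.

Thus $Z_t^\eps$ converges in law, and $\E\chi(t,Z_t^\eps)$ converges by uniform integrability. If $\Theta'$ is smooth with compact support in $(0,t)\times\R^d$, then
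\[
I^\eps(\Theta')=\int_0^t(t-s)^{-\vartheta}\,\E\big[(\Theta_0'-\operatorname{div}_x\Theta_1')(s,Z_s^\eps)\big]\dd s
\]
converges by \eqref{joint} and dominated convergence. Such $\Theta'$ are dense in $\mathbb L^{\ell_0}$, so \eqref{Ibound} shows that $I^\eps(\Theta)$ converges as well. Hence the right-hand side of \eqref{identity} has a limit as $\eps\to0$. The sum of these limits over the finitely many terms $\mathcal J^\eps$ is the number $\mathcal E_t(\varphi)$ in \eqref{expansion}.
\end{proof}

\end{document}
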